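\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{construction}{Construction}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the MDS Property for Coded QR Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coded QR decomposition protects a parallel Gram--Schmidt computation from node failures by appending checksums to the input matrix. To make the orthogonality of $Q$ cheap to restore, it uses a checksum-generator matrix of the form $[\,-\frac12\tV\tV^T\;\;\tV\,]$. Nguyen, Weissburg and Jeong showed that, for $p$ data nodes, $f\le p/2$ checksum nodes and a uniformly random $\tV$, this code is maximum distance separable (MDS) with probability $1$. In this paper, we give a short proof of their theorem. For each square submatrix we write down a zero-one matrix $\tV$ that makes it diagonal and nonsingular, after its rows and columns are reordered. No determinant is expanded, and all submatrices are treated alike. Furthermore, we give a short proof of the optimal number of linear checksums stored inside equally loaded data nodes, and we find the range of $f$ in which the random code works in that setting.
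\end{abstract}

\section{Introduction}

A long computation on a large parallel machine must expect to lose some of its nodes. \emph{Coded computing}, known in high-performance computing as \emph{algorithm-based fault tolerance}, prepares for this by carrying linear checksums through the computation, so that lost data can be solved for.

QR decomposition is a difficult case for this approach. The triangular factor $R$ is easy to protect, but appending checksum rows to the input spoils the orthogonality of $Q$ \cite{du}. Nguyen, Jeong and Grover \cite{isit} found a \emph{post-orthogonalization condition} on the checksums under which a sparse transformation repairs $Q$, and used it to tolerate one failure. For several failures, Nguyen, Weissburg and Jeong \cite{nwj} proposed a random generator matrix satisfying the condition. Their main result \cite[Theorem 5.3]{nwj} is that this matrix is MDS with probability $1$. The difficulty is that its entries are dependent: one block is a multiple of the Gram matrix of the other.

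The contributions of this paper are as follows:
\begin{itemize}
\item We give a short proof of that theorem in its whole range, $f\le p/2$ failures with $p$ data nodes per grid column (Theorem~\ref{thm:main}). Every minor is, up to a nonzero constant, a determinant of inner products. We pair its rows with its columns and give each pair its own standard basis vector, which makes that determinant equal to $1$. The only other ingredient is that a nonzero polynomial is nonzero almost everywhere.
\item We also treat \emph{in-node checksum storage}, the second subject of \cite{nwj}. For linear checksums and equally many data blocks per node, we prove the optimal checksum count by a pigeonhole argument, without assuming that the checksums are evenly spread (Theorem~\ref{thm:innode}). For $f<p/2$, the in-node version of the random code is almost surely MDS if and only if $f\le p/4$, and almost surely tolerates $f$ failures if and only if $f\le p/3$ (Corollary~\ref{cor:innode}).
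\end{itemize}

The codes themselves are those of \cite{isit,nwj}, and our proofs use no result from either paper. We do not revisit the overhead analysis or the experiments of \cite{nwj}.

\section{System Model and Problem Formulation}

We recall the part of the model of \cite{nwj} that is needed here.

\textbf{Notations:} Vectors are written in bold, $\bm e_1,\bm e_2,\dots$ are the standard basis vectors, and $\langle\cdot,\cdot\rangle$ is the standard inner product. Indices start at $1$, and arithmetic is exact.

\textbf{Distributed computing model:} A nonsingular $n\times n$ matrix $A$ is to be factored in order to solve $A\bm x=\bm b$. It is cut into blocks of size $\frac np\times\frac np$, one for each node of a $p\times p$ grid. Our $p$ is the $p_r$ of \cite{nwj}.

\textbf{Failure model:} A failed node loses everything it stores, and its identity is known. Between two recoveries, at most $f$ nodes fail in any grid row or column. The standing assumption of \cite{nwj} is $1\le f\le p/2$.

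\textbf{Checksums:} An $r\times p$ \emph{checksum-generator matrix} $\tG=(\widetilde g_{i,j})$ assigns to the data blocks $D_1,\dots,D_p$ of a grid column the checksum blocks
\[
C_i=\sum_{j=1}^p\widetilde g_{i,j}D_j,\qquad 1\le i\le r.
\]
This amounts to appending the rows $GA$ to $A$, where $G=\tG\otimes I_{n/p}$. Gram--Schmidt only forms linear combinations of columns, so these relations persist and protect $Q$. Checksums formed along grid rows protect $R$. In \emph{out-of-node} storage each checksum block has an additional node to itself. In \emph{in-node} storage the checksum blocks are placed on the data nodes.

\subsection{Problem Statement}
The goal is to show, as directly as possible, that the random generator matrix of \cite{nwj} with $r=f\le p/2$ almost surely has no singular square submatrix.

\section{Preliminaries and Related Work}

\subsection{Maximum distance separable (MDS) codes}\label{sec:mds}
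A checksum-generator matrix is \emph{MDS} if all of its square submatrices are nonsingular; see \cite[Chapter 11, Theorem 8]{ms}. Suppose that $s$ data blocks are lost and at least $s$ checksum blocks survive. Subtracting the surviving data from $s$ of these checksums leaves a linear system for the lost blocks, whose coefficient matrix is an $s\times s$ submatrix of the generator. Hence an MDS generator with $f$ rows tolerates any $f$ failures under out-of-node storage.

\subsection{Zeros of polynomials}
The following fact is standard; see, for example, \cite{okamoto}.

\begin{lemma}\label{lem:poly}
If the random vector $\bm x\in\R^N$ has a density and $h$ is a nonzero real polynomial in $N$ variables, then $h(\bm x)\ne0$ with probability $1$.
\end{lemma}
\begin{proof}
We show by induction on $N$ that the zero set of $h$ has Lebesgue measure zero. For $N=1$ it is finite. For $N>1$, regard $h$ as a polynomial in the last variable. For almost every value of the other variables its leading coefficient is nonzero, and then it has finitely many roots. Fubini's theorem completes the induction.
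\end{proof}

\subsection{Related work}
The closest earlier work is the original proof \cite[Appendix D.4]{nwj}, and we are not aware of another. It also reduces the theorem to showing that each minor is a nonzero polynomial. To show this, it expands the minor by the Leibniz formula, selects a monomial in the product of the diagonal entries, and argues by cases that no other permutation produces that monomial. The argument is written out for the leading rows and the leading columns of each block, and its extension to other submatrices is left to the reader. We keep the reduction and replace everything after it by one evaluation.

Certifying a symbolic determinant by a matching of rows to columns is a classical idea \cite{edmonds}. Terekhov \cite[Lemma 3.8]{terekhov} evaluates at permutation matrices to obtain an orthogonal matrix with no vanishing minor. Sullivant, Talaska and Draisma \cite{std} characterize the identically vanishing minors of covariance matrices in graphical models by systems of treks, of which our disjoint pairs are a simple analogue. We claim only the application of this idea to the present code.

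\section{Checksum Generation for $R$-Factor Protection}\label{sec:R}

The $R$-factor places no condition on the generator matrix, so any MDS code will do. What must be decided is how many checksums are needed under in-node storage, where a failure destroys data and checksums together. The answer was found in \cite[Theorems 4.2 and 4.3]{nwj} for evenly spread checksums.

\begin{theorem}\label{thm:innode}
Let $1\le f<p$, and let each of $p$ nodes store $\ell\ge1$ arbitrary data blocks. Let $K$ checksum blocks, each a linear combination of the data blocks, be placed on these nodes in any way. If the data can be recovered after any $f$ failures, then
\begin{equation}\label{eq:K}
K\ge f\ell+f\left\lceil\frac{f\ell}{p-f}\right\rceil .
\end{equation}
Conversely, if \eqref{eq:K} holds, the generator matrix is MDS and the checksums are spread as evenly as possible, then any $f$ failures can be tolerated.
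\end{theorem}

The proof of Theorem~\ref{thm:innode} is given in Appendix~\ref{app:innode}. It is independent of the proof of the main theorem.

\section{$Q$-Factor Protection}

In Section~\ref{sec:post} we recall why the generator matrix for $Q$ has a special form. Section~\ref{sec:out} contains the main theorem, and Section~\ref{sec:in} applies it to in-node storage.

\subsection{Low-cost post-orthogonalization}\label{sec:post}
This subsection is background from \cite{isit,nwj}. Factoring the encoded matrix gives
\[
\begin{bmatrix}A\\GA\end{bmatrix}=\begin{bmatrix}Q_1\\GQ_1\end{bmatrix}R,
\qquad Q_1^T(I+G^TG)Q_1=I,
\]
so $Q_1$ is in general not orthogonal. Suppose that $G=[\,G_1\;\;V\,]$ satisfies the \emph{post-orthogonalization condition} $G_1=-\frac12VV^T$. Block multiplication then gives
\[
G_0^TG_0=I+G^TG
\qquad\text{for}\qquad
G_0=\begin{bmatrix}I+G_1&V\\V^T&-I\end{bmatrix}.
\]
Thus $G_0$ is invertible and $G_0Q_1$ is orthogonal, and $A\bm x=\bm b$ can be solved from the QR decomposition $G_0A=(G_0Q_1)R$.

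\subsection{Checksum-Generator Matrix for Out-of-Node Checksum Storage}\label{sec:out}
The following construction meets the post-orthogonalization condition, with $V=\tV\otimes I_{n/p}$. We leave the number of rows $r$ free, so that it covers both kinds of storage.

\begin{construction}[{\cite[Constructions 2 and 3]{nwj}}]\label{con}
Let $1\le r<p$. Let $\tV$ be an $r\times(p-r)$ matrix with independent $\mathrm{Unif}(0,1)$ entries, and set
\[
\tG=\begin{bmatrix}-\tfrac12\tV\tV^T&\tV\end{bmatrix}.
\]
\end{construction}

Out-of-node storage uses $r=f$, and the second assertion below is \cite[Theorem 5.3]{nwj}.

\begin{theorem}\label{thm:main}
Let $\tG$ be given by Construction~\ref{con}. With probability $1$, every $s\times s$ submatrix of $\tG$ with $s\le p-r$ is nonsingular. In particular, if $r=f\le p/2$, then with probability $1$ every square submatrix of $\tG$ is nonsingular.
\end{theorem}

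The proof of Theorem~\ref{thm:main} is given in Appendix~\ref{app:main} and illustrated in Appendix~\ref{app:ex}. It applies unchanged whenever the entries of $\tV$ have a joint density.

\begin{remark}\label{rem:rank}
The bound on $s$ cannot be raised. For every $\tV$, the matrix $\tG=\tV\,[\,-\frac12\tV^T\;\;I_{p-r}\,]$ has rank at most $p-r$. In particular, no matrix of this form is MDS when $r>p/2$.
\end{remark}

\subsection{Checksum-Generator Matrix for In-Node Checksum Storage}\label{sec:in}
Each node of a grid column holds $\ell=1$ data block. For $f<p/2$, the minimal number of checksums in \eqref{eq:K} is therefore $2f$.

\begin{corollary}\label{cor:innode}
Let $1\le f<p/2$. Use Construction~\ref{con} with $r=2f$, and store the checksum blocks on distinct data nodes.
\begin{enumerate}
\item[(i)] If $4f\le p$, then $\tG$ is MDS with probability $1$. Otherwise it is MDS for no choice of $\tV$.
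\item[(ii)] If $3f\le p$, then with probability $1$ the code tolerates any $f$ failures. Otherwise it does so for no choice of $\tV$.
\end{enumerate}
\end{corollary}

The proof of Corollary~\ref{cor:innode} is given in Appendix~\ref{app:cor}. Part (i) shows that \cite[Theorem 5.4]{nwj}, which asserts the MDS property of this code, needs $f\le p/4$ in place of the standing assumption $f\le p/2$. This does not affect the regime $f\ll p$ for which the code was designed.

\section{Conclusion and Discussion}
We have shown that the MDS property of coded QR decomposition follows from evaluating each minor at one zero-one matrix. The same evaluation, together with a rank bound, gives the exact parameter range for both kinds of storage. Like the original proof, ours concerns exact arithmetic and gives no bound on the condition numbers of the submatrices. Such a bound would be the natural next step toward a floating-point guarantee for recovery.

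\appendix
\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $\bm v_1,\dots,\bm v_r\in\R^{p-r}$ be the rows of $\tV$, and put $\bm v_{r+k}=\bm e_k$ for $1\le k\le p-r$. The $(i,j)$-th entry of $\tG$ is $\langle\bm v_i,\bm v_j\rangle$, multiplied by $-\frac12$ if $j\le r$. So the submatrix on rows $i_1,\dots,i_s$ and columns $j_1,\dots,j_s$ is nonsingular exactly when
\[
\Delta=\det\big(\langle\bm v_{i_a},\bm v_{j_b}\rangle\big)_{a,b=1}^{s}
\]
is nonzero. Order the two lists so that any index occurring in both has the same position in both. The sets $\{i_a,j_a\}$ are then pairwise disjoint.

Since $s\le p-r$, we can choose distinct standard basis vectors $\bm u_1,\dots,\bm u_s$ of $\R^{p-r}$ with $\bm u_a=\bm v_{j_a}$ whenever $j_a>r$. Set
\[
\bm v_{i_a}=\bm v_{j_a}=\bm u_a\qquad(1\le a\le s),
\]
and set the other rows of $\tV$ to zero. By disjointness no row receives two different values, and since $i_a\le r$ none of the fixed vectors $\bm v_{r+k}$ is changed. For this $\tV$ we have $\Delta=\det I_s=1$.

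Thus $\Delta$ is a nonzero polynomial in the entries of $\tV$, and by Lemma~\ref{lem:poly} it vanishes with probability $0$. There are finitely many submatrices, so the first assertion follows. If $r=f\le p/2$, then every square submatrix has $s\le f\le p-r$, which gives the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:innode}}\label{app:innode}
\begin{proof}
Put $q=\lceil f\ell/(p-f)\rceil$, and let the $f$ nodes with the most checksums fail. There are $f\ell$ unknown blocks, so the $p-f$ survivors must hold at least $f\ell$ checksums. Some survivor therefore holds at least $q$, and hence so does every failed node. This gives $K\ge f\ell+fq$.

For the converse, discard checksums one at a time from a fullest node until $K=f\ell+fq$. This keeps them evenly spread. Now $K\le(p-f)q+fq=pq$, so each node holds at most $q$ checksums, and at least $f\ell$ survive any $f$ failures. These determine the $f\ell$ lost data blocks, as in Section~\ref{sec:mds}.
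\end{proof}

In \cite[Construction 1]{nwj}, each checksum omits the data blocks on its own node. The converse holds for that variant too, because the blocks omitted from a surviving checksum are never among the lost ones.

\subsection{Proof of Corollary~\ref{cor:innode}}\label{app:cor}
\begin{proof}
The largest square submatrices of $\tG$ have order $2f$, and $2f\le p-r$ is equivalent to $4f\le p$. So (i) follows from Theorem~\ref{thm:main} and Remark~\ref{rem:rank}.

For (ii), any $f$ failures destroy $f$ data blocks and leave at least $f$ checksums. If $3f\le p$, then $f\le p-r$, so with probability $1$ all $f\times f$ submatrices are nonsingular and recovery succeeds. If $3f>p$, then $\tG$ has rank less than $f$ by Remark~\ref{rem:rank}. The $f$ columns belonging to the failed nodes are then dependent, so the checksums do not determine the lost blocks.
\end{proof}

\section{Example for Construction~\ref{con} and Theorem~\ref{thm:main}}\label{app:ex}
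\begin{example}[$r=f=4$ and $p=8$]
Take the submatrix on rows $\{1,2,3\}$ and columns $\{2,4,5\}$. The index $2$ occurs in both lists, so we use the pairs $(1,4)$, $(2,2)$ and $(3,5)$. Since $\bm v_5=\bm e_1$ is fixed, the last pair receives $\bm e_1$. Giving $\bm e_3$ and $\bm e_2$ to the first two, we obtain $\bm v_1=\bm v_4=\bm e_3$, $\bm v_2=\bm e_2$, $\bm v_3=\bm e_1$, and
\[
\tG=\left[\begin{array}{cccc|cccc}
-\frac12&0&0&-\frac12&0&0&1&0\\[2pt]
0&-\frac12&0&0&0&1&0&0\\[2pt]
0&0&-\frac12&0&1&0&0&0\\[2pt]
-\frac12&0&0&-\frac12&0&0&1&0
\end{array}\right].
\]
Rows $1,2,3$ and columns $4,2,5$, in that order, form $\mathrm{diag}(-\frac12,-\frac12,1)$. This $\tG$ is not MDS, and $\tV$ does not lie in the open cube from which it is sampled. Neither fact matters, since its only role is to show that this one minor is not the zero polynomial.
\end{example}

\end{document}
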